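# Convergence of Times Square sampling with polynomially mixing samplers: stability and a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Times Square sampling (TSS) estimates free energy differences while using its current estimates to steer a simulated tempering sampler. The existing convergence theorem assumes that the estimates remain in a compact set, and its proof uses a uniformly ergodic sampler on a compact state space. Here we prove almost sure convergence, with a polynomial rate, without these assumptions. The state space is arbitrary, the Hamiltonians may be infinite, and the ideally weighted sampler need only mix at a sufficiently fast polynomial rate. We also determine the critical rate for a fixed rung density $\gamma$ and lazy samplers. It has exponent $\max_A(|A|-1)/\gamma(A)$, where $A$ ranges over sets of rungs, which equals $K-1$ for $K$ equally weighted rungs. Above this exponent TSS converges from almost every initial condition. Below it TSS can fail from every initial condition, even though the sampler is ergodic for each fixed value of the estimates.

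## Introduction

Free energy differences are logarithms of ratios of normalizing constants, and computing them requires samples from a family of overlapping distributions. Simulated tempering supplies such samples, but it works well only when its weights already approximate the unknown free energies. On-the-fly methods therefore learn the weights during the simulation. The resulting feedback makes convergence delicate: poor estimates distort the sampling, and distorted sampling can sustain poor estimates.

Predescu et al.<sup>1</sup> introduced Times Square sampling, which builds on Tan's self-adjusted mixture sampling<sup>2</sup> and also adapts the allocation of samples among the distributions. Their Theorem 1 gives convergence of the free energies, the auxiliary averages, and the allocation. The proof applies the stochastic approximation theory of Andrieu, Moulines, and Priouret.<sup>3</sup> It takes boundedness of the iterates as a hypothesis and uses a Doeblin condition on a compact state space.

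Results for related algorithms also rely on fast mixing. Hult and Wu<sup>4</sup> treat a projected accelerated weight histogram algorithm on a finite state space. Fort et al.<sup>5,6</sup> prove that the Wang–Landau and self-healing umbrella algorithms converge without projection, for uniformly ergodic Metropolis kernels. Benaïm and Bréhier<sup>7</sup> allow noncompact spaces, for exponentially ergodic diffusions whose bias is bounded by construction. The subgeometric theory of Atchadé and Fort<sup>8</sup> for adaptive Monte Carlo requires a drift condition shared by the kernels in use.

Here we show that TSS stabilizes itself under a polynomial mixing condition on a single, nonadaptive kernel (Theorem 1). No spectral gap, drift condition, reversibility, or projection is needed. It is natural to ask whether ergodicity alone would suffice. It does not, and for a fixed allocation we find the exact critical exponent (Theorems 2 and 3). The exponent measures the growth of the volume available to the estimates. A sampler can use that volume to dispose of entropy, and thereby drive itself into states of ever smaller equilibrium probability.

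Our proofs adapt several established ideas. We measure mixing by weak Poincaré inequalities<sup>9,10</sup> and work with unnormalized importance sums, as in refs. 6 and 7. Theorem 1 combines Donsker–Varadhan test functions<sup>11</sup> with a path reversal of the kind used in fluctuation relations under feedback.<sup>12</sup> Theorem 2 uses the entropy production method<sup>13</sup> on the joint space of configurations and estimates; stationary measures on such spaces are familiar from metadynamics.<sup>14</sup> The counterexample borrows the idea of reversible erasure from Bennett.<sup>15</sup>

Section 1 states the results and Section 2 constructs the counterexample. The proofs are in the Supplementary Materials (SM).

## 1. Mathematical background and convergence results

Section 1.1 describes the sampler, Section 1.2 recalls the TSS recursions, and Section 1.3 states the theorems.

Let $\mathcal S$ be a standard Borel space with a $\sigma$-finite measure $dx$, and let $K\ge2$. For each *rung* $k\in[K]=\{1,\dots,K\}$, let $H_k:\mathcal S\to(-\infty,\infty]$ be measurable, and set
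$$\rho_k(dx)=e^{-H_k(x)}dx/Z_k^\star,\qquad F_k^\star=-\log Z_k^\star,$$
where the normalizing constants satisfy $0<Z_k^\star<\infty$. We discard points at which every $H_k$ is infinite. Put $\rho=K^{-1}\sum_k\rho_k$ and $f_k=d\rho_k/d\rho$, so that $\sum_kf_k=K$. We write $\mathcal P^\varepsilon(K)$ for the probability vectors with all entries at least $\varepsilon>0$. Vectors carry the maximum norm.

### 1.1 The sampler and its rate of mixing

Let $\mathcal T_k$ be a Markov kernel preserving $\rho_k$. For weights $w\in(0,\infty)^K$, define
$$m_w=\sum_kw_kf_k,\qquad r_k^w=\frac{w_kf_k}{m_w},\qquad P_w(x,\cdot)=\sum_kr_k^w(x)\,\mathcal T_k(x,\cdot).$$
The simulated tempering kernel $P_w$ preserves $m_w\rho$. We call $P=P_{(1,\dots,1)}$ the *ideal sampler*. Its Dirichlet form is $\mathcal E=K^{-1}\sum_k\mathcal E_k$, where
$$\mathcal E_k(u)=\rho_k\big(u(u-\mathcal T_ku)\big)=\tfrac12\iint(u(x)-u(y))^2\rho_k(dx)\mathcal T_k(x,dy).$$
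Our mixing assumption is a weak Poincaré inequality with exponent $a>0$.

**(M$_a$)** There is $B<\infty$ such that, for all bounded $u$ and all $\beta\ge1$,
$$\operatorname{Var}_\rho(u)\le\beta\,\mathcal E(u)+B\beta^{-a}\|u\|_\infty^2 .$$

A sufficient condition is $\|P^nu-\rho(u)\|_{L^2(\rho)}\le Cn^{-a}\|u\|_\infty$. Indeed, $\|u-P^nu\|_{L^2(\rho)}\le n\sqrt{2\mathcal E(u)}$, and one takes $n$ of order $\sqrt\beta$. Geometric or stretched-exponential decay thus gives (M$_a$) for every $a$.

### 1.2 The adaptive recursions

Let $\psi_1,\dots,\psi_M$ be observables, scaled so that $|\psi_m|\le1$, and put $\mu^\star_{km}=\rho_k(\psi_m)$. TSS maintains estimates $F^t=-\log Z^t$ and $\mu^t$, tilts $o^t$, and a rung density $\pi^t$. Given these and $X^t$, it draws the rung $\mathcal K^{t+1}=k$ with probability proportional to $\pi_k^te^{F_k^t-H_k(X^t)}$, and then draws $X^{t+1}\sim\mathcal T_{\mathcal K^{t+1}}(X^t,\cdot)$. With
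$$R_k=\frac{e^{F_k^t-H_k(X^{t+1})}}{\sum_\ell\pi_\ell^te^{F_\ell^t-H_\ell(X^{t+1})}},$$
the updates (equations 40–42 of ref. 1) are
$$F_k^{t+1}=F_k^t-\log\frac{t+R_k}{t+1},\qquad 
\mu_{km}^{t+1}=\frac{t\mu_{km}^t+R_k\psi_m(X^{t+1})}{t+R_k},\qquad 
o_k^{t+1}=\frac{to_k^t+1_{\{\mathcal K^{t+1}=k\}}/\gamma_k(\mu^t)}{t+1}.$$
We start at $t=1$ with $F^1$ finite, $|\mu^1|\le1$, and $o^1\in[0,1/\varepsilon]^K$. Write $\nu_k^t=\log(1+to_k^t)$. We use the following conditions on the allocation and the initial law.

**(A)** We have $\pi^t=\Pi(F^t,\mu^t,\nu^t,\log t)$, where $\Pi$ and $\gamma$ are $L$-Lipschitz maps into $\mathcal P^\varepsilon(K)$.

**(I)** The part of the law of $X^t$ that is singular with respect to $\rho$ has mass tending to zero.

Condition (A) includes every Lipschitz function of $(F,\mu,o)$ with values in $\mathcal P^\varepsilon(K)$, because $o_k=\min\{(e^{\nu_k}-1)/t,1/\varepsilon\}$ is Lipschitz in $(\nu_k,\log t)$. It also includes the regularized visit control of ref. 1, started from $o^1=\mathbf 1$. That rule mixes $\gamma$ with the density proportional to $\gamma_k\max(to_k,1)^{-\eta}$, for a parameter $\eta\ge0$.

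Condition (I) holds if the law of $X^1$ is absolutely continuous with respect to $\rho$, or if the kernels have transition densities with respect to $\rho$.

### 1.3 Theoretical results

**Theorem 1.** *There is a finite $a_0=a_0(K,M,\varepsilon,L)$ such that (A), (I), and (M$_{a_0}$) imply the following.*

*I. Almost surely, $F_k^t-F_\ell^t=F_k^\star-F_\ell^\star+O(t^{-1/(40K)})$.*

*II. Almost surely, $\mu^t=\mu^\star+O(t^{-1/(40K)})$.*

*III. For every bounded measurable $\varphi$, almost surely,*
$$\frac1t\sum_{s<t}\Big[\varphi(X^{s+1},\mathcal K^{s+1})-\sum_k\pi_k^s\,\rho_k(\varphi(\cdot,k))\Big]\to0.$$

*IV. Suppose also that $\pi^t=\pi(F^t,\mu^t,o^t)$, where $\pi$ is invariant under common shifts of $F$ and is locally Lipschitz where $o>0$. Suppose that $\mathbf 1$ is globally asymptotically stable in $(0,\infty)^K$ for $\dot o_k=\pi_k(F^\star,\mu^\star,o)/\gamma_k(\mu^\star)-o_k$. Then $o^t\to\mathbf 1$ and $\pi^t\to\gamma(\mu^\star)$ almost surely. If, in addition, $P$ is $\rho$-irreducible and aperiodic, the law of $(X^t,\mathcal K^t)$ converges in total variation to $\gamma_k(\mu^\star)\rho_k(dx)$.*

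Parts I–III require no stability assumption on the tilts. For visit control, the stability required in IV is Lemma 6 in the supplement of ref. 1.

The setting of the proof in ref. 1 is a special case. There the Doeblin condition gives (M$_a$) for all $a$, and a Lipschitz allocation on a compact parameter set extends to one satisfying (A). The differences $H_k-H_\ell$ are bounded there, so the ratios $Z_k^t/Z_\ell^t$ are bounded too, by (S1) below. Every adaptive transition then dominates a fixed multiple of $P$, and the Doeblin condition gives (I) from any starting point.

We now take $\pi^t\equiv\gamma$, a fixed positive probability vector, and define
$$a_c(\gamma)=\max_{\emptyset\ne A\subseteq[K]}\frac{|A|-1}{\gamma(A)},\qquad \gamma(A)=\sum_{k\in A}\gamma_k .$$
We always have $a_c(\gamma)\ge K-1$, with equality for uniform $\gamma$. Call the kernels *lazy* if $\inf_{k,x}\mathcal T_k(x,\{x\})>0$.

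**Theorem 2.** *Let $\pi^t\equiv\gamma$, let the kernels be lazy, and assume (M$_a$) for some $a>a_c(\gamma)$. Suppose that the law of $(X^1,F^1)$ is absolutely continuous with respect to $\rho\otimes\mathrm{Leb}$. Then, almost surely, $F_k^t-F_\ell^t\to F_k^\star-F_\ell^\star$ and $\mu^t\to\mu^\star$.*

**Theorem 3.** *For every positive $\gamma$ there is a model on a countable space with the following properties. Each $\mathcal T_k$ is lazy, irreducible, and positive recurrent on the support of $\rho_k$. The ideal sampler is irreducible and satisfies (M$_a$) for every $a<a_c(\gamma)$. Nevertheless, for $\pi^t\equiv\gamma$ and every initial condition, with positive probability some difference $F_k^t-F_\ell^t$ has no limit. For uniform $\gamma$, all differences $H_k-H_\ell$ in this model are bounded.*

In particular, the exponent $a_0$ in Theorem 1 must depend on $K$, and for $K\ge3$ it must also depend on $\varepsilon$.

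## 2. A sampler that prevents convergence

The model of Theorem 3 consists of successive stages. In each stage the sampler draws a random register, writes it into the estimates, and then uses the rung choices to subtract it from itself. Passage to the next stage requires a nearly empty register. This is rare in equilibrium, but almost certain under adaptation.

### 2.1 Encoding a register in the estimates

Relabel the rungs so that $A=\{1,\dots,n\}$ attains $a_c$, and put $q=\gamma(A)$. Then $n\ge2$ and $a_c=(n-1)/q$. For $\sigma\in(0,\infty)^n$, define
$$G(\sigma)=\prod_{k\le n}\sigma_k^{\gamma_k},\qquad \kappa(\sigma)=\sum_{k\le n}\partial_kG(\sigma)=G(\sigma)\sum_{k\le n}\frac{\gamma_k}{\sigma_k},\qquad p_k(\sigma)=\frac{\gamma_k/\sigma_k}{\sum_{\ell\le n}\gamma_\ell/\sigma_\ell}.$$
These functions are homogeneous of degrees $q$, $q-1$, and $0$. Let $\sigma^+=\sigma+\xi\mathbf 1$, where $\xi>0$ is determined by $G(\sigma^+)=G(\sigma)+1$, and set
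$$\Psi(\sigma)=\big(p_1(\sigma),\dots,p_{n-1}(\sigma),\,p_1(\sigma^+)\big).$$

The first $n-1$ coordinates of $\Psi$ parameterize the direction of $\sigma$. Restrict them to a small closed cube on which $p_1\ge\gamma_1/q+3\zeta$, for some $\zeta>0$. Uniformly over these directions, $p_1(\sigma^+)\to\gamma_1/q$ as $|\sigma|\to0$, while $p_1(\sigma^+)-p_1(\sigma)\to0$ as $|\sigma|\to\infty$.

By the intermediate value theorem, there is therefore a compact set $\Sigma\subset(0,\infty)^n$ whose image under $\Psi$ contains a half-open cube $Q$ on which $z_1-z_n\ge\zeta$. We take the side $d$ of $Q$ to be a negative power of two. For each $z\in Q$, choose $\sigma(z)\in\Sigma$ with $\Psi(\sigma(z))=z$, and put
$$v(z)=\kappa(\sigma(z))\,\sigma(z)/q.$$

### 2.2 States and transitions

For $j\ge j_0$, with $j_0$ large, set
$$T_j=2^{j^2},\qquad N_j=16^{j\lceil1/q\rceil},\qquad \mathbb G_j=(N_j^{-1}\mathbb Z/d\mathbb Z)^n.$$
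We identify each element of $\mathbb G_j$ with its representative in $Q$. Stage $j$ consists of a hub $x_j$ and the states $(j,i,z)$, where $0\le i\le4N_j$ and $z\in\mathbb G_j$. The *root* is $x_{j_0}$. Writing $N=N_j$, we define a *jump* under rung $k\in A$ as follows.

- From $x_j$, go to $(j,0,z)$ with $z$ uniform.
- From $(j,i,z)$ with $i<4N$, increase $i$ by one. If $N\le i<2N$ and $k<n$, also subtract $1/N$ from $z_k$. If $3N\le i<4N$ and $k=1$, also subtract $1/N$ from $z_n$.
- From $(j,4N,z)$, go to $x_{j+1}$ if $z_1,\dots,z_{n-1}$ are within $j^24^{-j/q}$ of $d\mathbb Z$ and $z_n$ is within $j^24^{-j}$ of $d\mathbb Z$. Otherwise go to the root.

The kernel $\mathcal T_k$ jumps with probability $1/\tau_k(x)$ and otherwise holds, where
$$\tau_k(x)=\begin{cases}T_jv_k(z)/N,&x=(j,i,z),\ 0\le i<N,\\ T_j/N,&x=(j,i,z),\ 2N\le i<3N,\\ 2,&\text{otherwise.}\end{cases}$$
We call the first two ranges of $i$ the *slow segments*. The ranges in which $z$ can change are the *reading segments*.

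Set $J_{j_0}=1$, and let $J_{j+1}/J_j$ be the fraction of $\mathbb G_j$ that passes the final test. Put $J(x_j)=J_j$ and $J(j,i,z)=J_j/|\mathbb G_j|$, and define
$$e^{-H_k(x)}=J(x)\tau_k(x),\qquad k\in A,$$
with respect to counting measure. For $k\notin A$, let $\rho_k$ be the point mass at the root and let $\mathcal T_k$ be the identity. Section S4 of the SM verifies that this model has the stated properties.

### 2.3 Concluding remarks

Theorems 2 and 3 leave the boundary case $a=a_c$ undecided. The exponent and the rate in Theorem 1 have not been optimized. Like Theorem 1 of ref. 1, our results concern the basic algorithm, without windows or history forgetting.

# Supplementary Materials

## S1. Importance sums and nearly invariant laws

Define
$$U_k^t=tZ_k^t/Z_k^\star,\qquad V^t=\max_kU_k^t,\qquad w_k^t=\pi_k^t/U_k^t.$$
Given the past, $X^{t+1}$ has law $P_{w^t}(X^t,\cdot)$. Moreover,
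$$U_k^{t+1}=U_k^t\Big(1+\frac{R_k}t\Big)=U_k^t+\frac{f_k(X^{t+1})}{t\,m_{w^t}(X^{t+1})},\qquad \frac1{m_{w^t}}\le\frac{V^t}\varepsilon. \tag{S1}$$
Since $\sum_k\pi_k^tR_k=1$, we have $0\le R_k\le1/\varepsilon$ and $\sum_kR_k\ge1$. Hence $t^{-1}\prod_kU_k^t$ is nondecreasing, and $V^t\uparrow\infty$.

For bounded $\varphi$, put
$$W_t(\varphi)=\sum_{s<t}\frac{\varphi(X^{s+1})}{s\,m_{w^s}(X^{s+1})}.$$
The recursions give
$$U_k^t-U_\ell^t=W_t(f_k-f_\ell)+O(1),\qquad U_k^t(\mu_{km}^t-\mu_{km}^\star)=W_t\big(f_k(\psi_m-\mu_{km}^\star)\big)+O(1). \tag{S2}$$
Convergence of both the free energy differences and $\mu^t$ therefore follows once we prove
$$W_t(\varphi)/V^t\to0\quad\text{almost surely, for each bounded }\varphi\text{ with }\rho(\varphi)=0. \tag{S3}$$
The error in (S3) is measured against the largest $U_k^t$. This is why no separate stability argument is needed.

We will use the inequality
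$$\|u^2-\rho(u^2)\|_{L^1(\rho)}^2\le8\,\rho(u^2)\operatorname{Var}_\rho(u). \tag{S4}$$
It follows by applying Cauchy–Schwarz to $\mathbb E|u(X)^2-u(X')^2|$, where $X,X'$ are independent with law $\rho$.

**Lemma 1.** *Assume (M$_a$). Let $\lambda$ be a probability measure with $d\lambda/d\rho\le H$, and let $w$ be any positive weight vector, with smallest entry $w_{\min}$. Set*
$$h=\frac{w_{\min}}{m_w}\frac{d\lambda}{d\rho},\qquad u=\sqrt{1+h},\qquad \delta=\lambda\Big(\log\frac u{P_wu}\Big).$$
*Then, for all $\beta\ge1$,*
$$\|h-\rho(h)\|_{L^1(\rho)}^2\le16\big(\beta\delta+B\beta^{-a}(1+H)\big).$$

**Proof.** Let $\bar m=m_w\rho$. Jensen's inequality and invariance give $\bar m(\log(P_wu/u))\ge0$. Using $\log z\ge1-1/z$, we obtain
$$w_{\min}\delta=\bar m\Big((u^2-1)\log\frac u{P_wu}\Big)\ge\bar m\big(u(u-P_wu)\big)=\sum_kw_k\mathcal E_k(u)\ge w_{\min}\mathcal E(u).$$
Also $h\le d\lambda/d\rho$, so $\rho(u^2)\le2$ and $u^2\le1+H$. Now apply (M$_a$) and (S4). ∎

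Below, $\mathcal T_k^*$ denotes the reversed kernel, defined by $\rho_k(dx)\mathcal T_k(x,dy)=\rho_k(dy)\mathcal T_k^*(y,dx)$.

## S2. Proof of Theorem 1

Constants $C_0$ depend only on $K,M,\varepsilon,L$. Constants $C$ may also depend on the model, the initial data, and the test function. Both may change from line to line.

By (I), we can choose a large time $t_1$ and an event determined by that time, of probability arbitrarily close to one, conditionally on which $F^{t_1}$ is bounded and $X^{t_1}$ has a bounded density with respect to $\rho$. It suffices to work conditionally on such an event.

In one step, $F^t$, $\mu^t$, and $\log t$ change by at most $C_0/t$. Each $\nu_k^t$ is nondecreasing and lies in $[0,\log(1+t/\varepsilon)]$. Since $\log w^t$ is a Lipschitz function of these variables,
$$\sum_{s=t_1}^{T-1}|\log w^{s+1}-\log w^s|\le C_0\log T. \tag{S5}$$

### S2.1 A polynomial bound on the density

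**Lemma 2.** *There is $D=D(K,M,\varepsilon,L)$ such that $\mathbb P(X^T\in\cdot)\le CT^D\rho$ for all $T\ge t_1$.*

**Proof.** Write $\theta=(F,\mu,\nu)\in\mathbb R^K\times[-1,1]^{KM}\times[0,\infty)^K$. We first show that earlier parameters can be recovered accurately from the final parameter and the intervening samples.

Apply the update at time $s$, with the same sample $(x,k)$, to two parameters $\theta,\tilde\theta$. Let $d$ and $d'$ be their distances before and after the update. The ratios $R_\ell$ are Lipschitz in $\theta$, uniformly in $x$. The $(F,\mu)$ components before the update therefore differ by at most $d'+C_0d/s$.

The only other change is $\nu_k\mapsto\log(e^{\nu_k}+1/\gamma_k(\mu))$. Put $b=\min(e^{\nu_k},e^{\tilde\nu_k})\ge1$. Between the two parameters, this map has derivative at least $(1+C_0/b)^{-1}$ in $\nu_k$, and it is $(C_0/b)$-Lipschitz in $\mu$. Consequently
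$$d\le(1+C_0/b)^2(d'+C_0d/s).$$
For $s\ge t_1$, with $t_1$ large, this gives $d\le e^{C_0/b+C_0/s}d'$. Since $\log(1+1/b)\ge1/(2b)$, the quantity $1/b$ is at most twice the sum of the increments of $\nu_k$ and $\tilde\nu_k$. These increments telescope. Thus two trajectories driven by the same samples, both ending with $\nu^T\le1+\log(1+T/\varepsilon)$, satisfy
$$|\theta^s-\tilde\theta^s|\le T^{C_0}|\theta^T-\tilde\theta^T|,\qquad t_1\le s\le T. \tag{S6}$$

With the constant in (S6), cover the possible values of $\theta^T$ by relatively open cubes of side $T^{-C_0-1}$. The number of cubes is at most $C$ times a power of $T$ whose exponent depends only on $K,M,\varepsilon,L$. Fix one cube $\Gamma$.

Given the samples at times $s+1,\dots,T$, consider the open set of parameters at time $s$ that these samples carry into $\Gamma$. Let $\hat w^s$ be the coordinatewise infimum of the corresponding weights, or $\mathbf 1$ if the set is empty. The infimum can be taken over a countable dense set, so $\hat w^s$ is a measurable function of those later samples alone. By (S6), on $\{\theta^T\in\Gamma\}$ we have $|\log w^s-\log\hat w^s|\le C_0/T$.

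For a sample path $(x_s,k_s)$ in this event, with products over $t_1\le s<T$,
$$\prod_s\frac{w^s_{k_{s+1}}}{m_{w^s}(x_s)}
=\frac{m_{w^T}(x_T)}{m_{w^{t_1}}(x_{t_1})}\prod_s\frac{w^s_{k_{s+1}}}{w^{s+1}_{k_{s+1}}}\prod_s\frac{w^{s+1}_{k_{s+1}}}{m_{w^{s+1}}(x_{s+1})}
\le CT^{C_0}\prod_s\frac{\hat w^{s+1}_{k_{s+1}}}{m_{\hat w^{s+1}}(x_{s+1})},$$
where we used (S5). The last expression does not involve $\theta^{t_1}$, which can therefore be integrated out. The remaining factor in the path law is at most a constant times
$$\rho(dx_{t_1})\prod_sf_{k_{s+1}}(x_s)\mathcal T_{k_{s+1}}(x_s,dx_{s+1})
=\rho(dx_T)\prod_sf_{k_{s+1}}(x_{s+1})\mathcal T^*_{k_{s+1}}(x_{s+1},dx_s).$$
Hence the path law restricted to $\{\theta^T\in\Gamma\}$ is at most $CT^{C_0}$ times
$$\rho(dx_T)\prod_sr_{k_{s+1}}^{\hat w^{s+1}}(x_{s+1})\,\mathcal T^*_{k_{s+1}}(x_{s+1},dx_s).$$
This is a probability measure generated backward in time, because $\hat w^{s+1}$ depends only on samples after time $s+1$. Its $x_T$ marginal is $\rho$. Summing over the cubes proves the lemma. ∎

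We take $a_0=8(D+K+2)$.

### S2.2 Averaging over blocks

Divide time into the blocks $I_j=\{j^2,\dots,(j+1)^2-1\}$. Call $I_j$ *regular* if $|\log w^s-\log w^{j^2}|\le j^{-1/2}$ throughout it. By (S5), at most $CJ^{1/2}\log J$ of the first $J$ blocks are irregular.

**Lemma 3.** *Let $|\varphi|\le1$ and $\rho(\varphi)=0$. Almost surely, every regular block with $j$ sufficiently large satisfies*
$$\Big|\sum_{s\in I_j}\frac{\varphi(X^s)}{m_{w^s}(X^s)}\Big|\le Cj^{9/10}\,V^{j^2}.$$

**Proof.** Partition the range of $\log w^{j^2}$ into at most $Cj^K$ cubes of side $j^{-1/2}$. Fix a sign and a cube with center $\log w$. Let $E$ be the event that $I_j$ is regular, $\log w^{j^2}$ lies in this cube, and
$$\pm\frac{w_{\min}}{|I_j|}\sum_{s\in I_j}\frac{\varphi(X^s)}{m_w(X^s)}>j^{-1/10}. \tag{S7}$$
We claim that $\mathbb P(E)\le j^{-K-2}$ for large $j$, uniformly over the cubes.

Suppose otherwise. By Lemma 2, the law $\lambda=|I_j|^{-1}\sum_{s\in I_j}\mathbb P(X^s\in\cdot\mid E)$ has density at most $H=Cj^{2D+K+2}$. Let $h,u,\delta$ be as in Lemma 1. The function $u$ is deterministic, so
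$$\prod_{s\in I_j}\frac{u(X^{s+1})}{P_{w^s}u(X^s)}$$
has expectation one. By Jensen's inequality, its logarithm has conditional expectation at most $-\log\mathbb P(E)\le(K+2)\log j$ given $E$.

On $E$ we have $P_{w^s}u\le e^{4j^{-1/2}}P_wu$. Also $0\le\log u\le C\log j$, which bounds the cost of shifting the time index in the numerator. It follows that
$$\delta\le4j^{-1/2}+Cj^{-1}\log j.$$
Lemma 1 with $\beta=j^{1/4}$ now gives $|\rho(h\varphi)|\le Cj^{-1/8}$. But taking the conditional expectation of (S7) gives $|\rho(h\varphi)|\ge j^{-1/10}$. This contradiction proves the claim.

By Borel–Cantelli, only finitely many of the events $E$ occur. On a regular block, $1/w_{\min}\le CV^{j^2}$, and replacing $w$ by $w^s$ changes each summand by at most $Cj^{-1/2}V^{j^2}$. ∎

### S2.3 Proof of I–III

Let $\rho(\varphi)=0$. By (S1), $V^s$ changes by a factor $1+O(1/j)$ over $I_j$, and any part of that block contributes at most $CV^{j^2}/j$ to $W_t(\varphi)$. By Lemma 3, a complete regular block with large $j$ contributes at most $CV^{j^2}j^{-11/10}$. Here replacing $1/s$ by $1/j^2$ and $X^{s+1}$ by $X^s$ costs at most $CV^{j^2}j^{-3/2}$.

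Grouping the irregular blocks dyadically shows that the sum of $1/j$ over those with $j\ge J$ is $O(J^{-1/2}\log J)$. Thus, almost surely, for all sufficiently large $t'$ and all $t\ge t'$,
$$|W_t(\varphi)|\le|W_{t'}(\varphi)|+CV^t(t')^{-1/20}\le CV^{t'}+CV^t(t')^{-1/20}. \tag{S8}$$
Since $V^t\to\infty$, this proves (S3). In particular, $U_k^t/V^t\to1$ for every $k$. Monotonicity of $t^{-1}\prod_kU_k^t$ then gives $V^{t'}/V^t=O((t'/t)^{1/K})$. Taking $t'=\lceil\sqrt t\,\rceil$ in (S8) and using (S2) proves I and II.

For III, write $\varphi_k=\varphi(\cdot,k)$. The strong law for bounded martingale differences allows us to replace $\varphi(X^{s+1},\mathcal K^{s+1})$ by $\sum_k(r_k^{w^s}\mathcal T_k\varphi_k)(X^s)$. The functions
$$\varphi_{k\ell}=f_k\mathcal T_k\varphi_k-\rho_k(\varphi_k)f_\ell$$
have $\rho$-mean zero and satisfy
$$r_k^w\mathcal T_k\varphi_k-\frac{w_k}{\sum_iw_i}\rho_k(\varphi_k)=\sum_\ell\frac{w_kw_\ell}{\sum_iw_i}\,\frac{\varphi_{k\ell}}{m_w}.$$
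For $w=w^s$, the coefficients on the right are $O(1/V^s)$ by I, and they vary by a factor $1+o(1)$ on a regular block. By Lemma 3, the average of the left side over such a block tends to zero. The irregular blocks occupy a vanishing fraction of time, and $w_k^s/\sum_iw_i^s-\pi_k^s\to0$ by I. This proves III.

### S2.4 Proof of IV

Put $\gamma^\star=\gamma(\mu^\star)$ and $\bar o_k^t=t^{-1}\sum_{s\le t}\pi_k^s/\gamma_k^\star$. By II and III, $o^t-\bar o^t\to0$. The sequence $\bar o^t$ stays in $[\varepsilon,1/\varepsilon]^K$ and satisfies
$$\bar o_k^{t+1}=\bar o_k^t+\frac1{t+1}\Big(\frac{\pi_k(F^\star,\mu^\star,\bar o^t)}{\gamma_k^\star}-\bar o_k^t+o(1)\Big).$$
We apply the Kushner–Clark lemma.<sup>16</sup> It states that an Euler scheme for a locally Lipschitz field, with steps $1/(t+1)$ and a vanishing perturbation of the field, converges to an asymptotically stable equilibrium if it stays in a compact subset of that equilibrium's basin. Hence $o^t\to\mathbf 1$ and $\pi^t\to\gamma^\star$.

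For convergence of the law, let $p_w$ be the normalization of $m_w\rho$. Given a large time $T$, put $n=\lfloor T^{1/4}\rfloor$ and $t=T-2n$. Partition the range of $\log w^t$ into at most $Ct^K$ cubes of side $t^{-1/2}$, and let $\log w$ be the center of the occupied cube.

Since $o^s\to\mathbf 1$, eventually $|\log w^{s+1}-\log w^s|\le C/s$. The process on $[t,T]$ can therefore be coupled to the $P_w$-chain started at $X^t$, with failure probability at most $o(1)+Cnt^{-1/2}=o(1)$. After discarding cubes of total probability $o(1)$, we may assume that each cube has probability at least $t^{-K-1}$ and that $w/\sum_iw_i\to\gamma^\star$ uniformly over the remaining cubes.

Let $\lambda_0$ be the law of $X^t$ conditional on such a cube, and put $\lambda=n^{-1}\sum_{i<n}\lambda_0P_w^i$. By Lemma 2 and invariance of $p_w$, the density of $\lambda$ is at most $Ct^{D+K+1}$. In the notation of Lemma 1, telescoping gives
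$$\delta\le\lambda(\log u-P_w\log u)\le Cn^{-1}\log t.$$
Taking $\beta=t^{1/8}$ in that lemma yields $\|\lambda-p_w\|_{\rm TV}\to0$, uniformly over the cubes.

The kernel $P_{\gamma^\star}$ is bounded above and below by multiples of $P$, so it is irreducible and aperiodic. Its iterates therefore converge to $p_{\gamma^\star}$ in total variation from $p_{\gamma^\star}$-almost every point (Theorem 4 of ref. 17). Given $\zeta>0$, choose $m$ such that
$$\{x:\|P_{\gamma^\star}^m(x,\cdot)-p_{\gamma^\star}\|_{\rm TV}\le\zeta\}$$
has $p_{\gamma^\star}$-measure at least $1-\zeta$. For large $T$, some $\lambda_0P_w^i$ with $i<n$ gives this set mass at least $1-2\zeta$. Thus $\|\lambda_0P_w^{i+m}-p_w\|_{\rm TV}\le3\zeta+o(1)$. Distance to stationarity is nonincreasing, so the same bound holds after $2n$ steps.

The law of $X^T$ consequently tends to $p_{\gamma^\star}$. One further step, whose normalized weights tend to $\gamma^\star$, gives the asserted joint limit. ∎

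## S3. Proof of Theorem 2

By conditioning, we may assume that $(X^1,U^1)$ has a bounded density and that $U^1$ lies in a compact subset of $(0,\infty)^K$. In this section $w_k=\gamma_k/U_k$ and $V=\max_kU_k$ are functions of $U$, and $\varepsilon=\min_k\gamma_k$. We use the reference measure
$$\Lambda(dx,dU)=m_w(x)\,\rho(dx)\,dU.$$

### S3.1 Density and entropy on the joint space

For fixed $x$, the update (S1) is the map $\Phi(U)=U+f(x)/(tm_w(x))$. It moves $U$ in the direction $f(x)$, by an amount that increases along that direction, so it is injective. Its derivative is a rank-one perturbation of the identity. With $r_k=r_k^w(x)=\gamma_kR_k$, we find
$$\det D\Phi=1+\frac1t\sum_kr_kR_k .$$
If $w'$ denotes the updated weights, Jensen's inequality gives
$$\frac{m_{w'}(x)}{m_w(x)}=\sum_k\frac{r_k}{1+R_k/t}\ge\frac1{\det D\Phi}. \tag{S9}$$
By change of variables, the update cannot increase a density with respect to $\Lambda$: the new density at $(x,\Phi(U))$ is at most the old density at $(x,U)$.

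The sampling step replaces a density $g$ by $\sum_kr_k^w\mathcal T_k^*g$, which does not increase its supremum. The density of $(X^t,U^t)$ with respect to $\Lambda$ is thus bounded uniformly in $t$.

Sampling also dissipates entropy. The following estimate goes back to Miclo.<sup>18</sup> If $\mathcal T_k$ holds with probability at least $c>0$, then for bounded $g\ge0$,
$$\rho_k(g\log g)-\rho_k(\mathcal T_k^*g\log\mathcal T_k^*g)\ \ge\ \rho_k(g)-\rho_k\big((\mathcal T_k^*\sqrt g)^2\big)\ \ge\ 2c\,\mathcal E_k(\sqrt g). \tag{S10}$$
For the first inequality, $z\log z\ge2(z-\sqrt z)$ implies $\operatorname{Ent}(g)\ge\operatorname{Var}(\sqrt g)$ under any probability measure. Apply this under $\mathcal T_k^*(x,\cdot)$ and integrate. For the second, expand the square and use $\|u-\mathcal T_k^*u\|^2_{L^2(\rho_k)}\le2(1-c)\mathcal E_k(u)$, which follows from Cauchy–Schwarz.

### S3.2 The volume available to the estimates

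Concavity gives $\sum_k\gamma_k\log(1+R_k/t)\le\log(1+1/t)$. For $T\ge2$ and $t\le2T+1$, the vector $U^t$ therefore lies in
$$\mathcal D_T=\Big\{U:\ \log U_k\ge-C\text{ for all }k,\quad\sum_k\gamma_k\log U_k\le\log T+C\Big\}.$$
The $\Lambda$-measure of $\mathcal S\times\mathcal D_T$ is at most polynomial in $T$. For $b\in[0,\infty)^K$, put $A_z=\{k:b_k>z\}$. Then
$$\sum_kb_k-\max_kb_k=\int_0^\infty(|A_z|-1)_+\,dz\le a_c\int_0^\infty\gamma(A_z)\,dz=a_c\sum_k\gamma_kb_k.$$
Changing variables to $b_k=\log U_k+C$ gives
$$\int_{\mathcal D_T}\frac{dU}V\le CT^{a_c}(\log T)^K. \tag{S11}$$

### S3.3 Convergence of the importance sums

Fix a bounded $\varphi$ with $\rho(\varphi)=0$, and define
$$Y_t=\sum_{s<t}\frac{\varphi(X^{s+1})}{s\,m_{w^s}(X^{s+1})V^s}.$$
Its increments are $O(1/t)$. We show that, for some $\zeta>0$,
$$\mathbb E(Y_t-Y_T)^2\le CT^{-\zeta},\qquad T\le t\le2T. \tag{S12}$$

At time $T$, adjoin an independent variable $y_T$, uniform on $[-1,1]$, and set $y_t=y_T+Y_t-Y_T$. This variable stays in a fixed bounded interval until time $2T+1$. Let $g_t$ be the density of $(X^t,U^t,y_t)$ with respect to $\Lambda\otimes dy$.

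The update of $y$ is a translation depending on $(x,U)$, so it does not alter the Jacobian. Hence $g_t\le C$. By convexity of $z\log z$, (S10), and (S9), the entropy $\int g_t\log g_t\,d\Lambda\,dy$ decreases in step $t$ by at least
$$2c\int\sum_kw_k\,\mathcal E_k(\sqrt{g_t})\,dU\,dy\ \ge\ 2c\varepsilon\,e_t,\qquad e_t=\int\mathcal E(\sqrt{g_t})\,\frac{dU\,dy}V.$$
Here the Dirichlet forms act on $x$. The entropy is at most $C$. By Jensen's inequality and the polynomial bound on the measure of the support, it is at least $-C\log T$. Therefore
$$\sum_{t=T}^{2T}e_t\le C\log T. \tag{S13}$$

Next, define
$$\delta_t=\int\|g_t-\rho(g_t)\|_{L^1(\rho)}\,\frac{dU\,dy}V.$$
Since $m_w\ge\varepsilon/V$, we have $\int\rho(g_t)\,dU\,dy/V\le1/\varepsilon$. Combining (S4), Cauchy–Schwarz, (M$_a$), and (S11) gives
$$\delta_t^2\le C\beta e_t+C\beta^{-a}T^{a_c}(\log T)^K.$$
Choose $\beta=T^b$ with $a_c/a<b<1$. By (S13), $T^{-1}\sum_{t=T}^{2T}\delta_t\le CT^{-\zeta}$ for some $\zeta>0$.

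In the increment of $y_t$, replacing $U^t$ by $U^{t+1}$ costs $O(t^{-2})$. After this replacement, the factor $m_w$ in the denominator cancels the one in $\Lambda$. Thus
$$\mathbb E(y_{t+1}^2-y_t^2)=\frac2t\int y\,\rho(\varphi g_{t+1})\,\frac{dU\,dy}V+O(t^{-2})\le\frac{C\delta_{t+1}}t+\frac C{t^2}.$$
Since $y_T$ is centered and independent of the simulation, $\mathbb Ey_t^2-\mathbb Ey_T^2=\mathbb E(Y_t-Y_T)^2$. Summation proves (S12).

Along $t_i=\lceil e^{\sqrt i}\rceil$, estimate (S12) gives $\sum_i\mathbb E|Y_{t_{i+1}}-Y_{t_i}|<\infty$. The oscillation of $Y$ between consecutive $t_i$ tends to zero, so $Y_t$ converges almost surely. Since $V^t\uparrow\infty$, Kronecker's lemma yields (S3). ∎

## S4. Proof of Theorem 3

We use the model of Section 2.

### S4.1 Invariance and mixing

The fraction of registers that pass the test is of order $j^{2n}4^{-j(a_c+1)}$. Hence
$$J_j=T_j^{-a_c-1+o(1)}.$$
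Each jump kernel preserves $J$. Indeed, register translations preserve the uniform measure, the flow into $x_{j+1}$ is $J_{j+1}$, and the flow into the root is $\sum_j(J_j-J_{j+1})=1$. It follows that $\mathcal T_k$ preserves $J\tau_k$.

Stage $j$ has mass of order $J_jT_j=T_j^{-a_c+o(1)}$, which is summable. For each $k\in A$, some initial register passes the test under rung $k$ and some initial register fails it. Thus $\mathcal T_k$ is irreducible, and hence positive recurrent. It holds with probability at least $1/2$. For uniform $\gamma$ we have $A=[K]$, and the ratios $\tau_k/\tau_\ell$ are bounded.

A state $x$ in stage $j$ is connected to the root by a simple path of $T_j^{o(1)}$ jumps under rung 1. Each edge of this path carries stationary flow at least $J_j/(Z_1^\star|\mathbb G_j|)$, and $|\mathbb G_j|=T_j^{o(1)}$. By Cauchy–Schwarz,
$$\big(u(x)-u(x_{j_0})\big)^2\le T_j^{o(1)}J_j^{-1}\mathcal E(u).$$
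Integrate this bound over the stages up to $j$, and use $4\|u\|_\infty^2$ on the remaining stages. This gives
$$\operatorname{Var}_\rho(u)\le T_j^{1+o(1)}\mathcal E(u)+T_j^{-a_c+o(1)}\|u\|_\infty^2.$$
Since $T_{j+1}=T_j^{1+o(1)}$, condition (M$_a$) holds for every $a<a_c$.

### S4.2 Crossing one stage

Say that the process is *on schedule at stage $j$* if it is at $x_j$ at a time $t\in[T_{j-1},C_1T_{j-1}]$, with $Z_k^t/Z_\ell^t\le C_1$ for $k,\ell\in A$. Here $C_1$ is chosen strictly larger than all values of $G(\sigma^+)$ and $\sigma_k^+/\sigma_\ell^+$ for $\sigma\in\Sigma$.

**Lemma 4.** *For large $j$, a process on schedule at stage $j$ reaches stage $j+1$ on schedule with conditional probability at least $1-Cj^{-2}$. On the same event, the values of $p_1(Z^t)$ in the two reading segments differ by at least $\zeta/2$.*

**Proof.** Write $T=T_j$ and $N=N_j$. Let $\sigma^t$ be a constant multiple of $(tZ_k^t)_{k\in A}$, normalized so that $G(\sigma^t)=t/T$ at the start of the stage. At that time $|\sigma^t|\asymp4^{-j/q}$. The ratios of the coordinates of $\sigma^t$ stay bounded throughout the stage, because every increment is a positive multiple of $\mathbf 1$ or of some $v(z)$.

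Away from the root, $\sum_{k\in A}\gamma_kR_k=1$. Each step therefore increases $\log G(\sigma^t)$ by $\log(1+1/t)+O(t^{-2})$, and
$$G(\sigma^t)=\frac tT\big(1+O(1/T_{j-1})\big). \tag{S14}$$

The expected time spent outside the slow segments is $O(N)$. With probability $1-O(1/N)$, this time is at most $N^2$. The corresponding steps then change $\sigma^t$ by a relative amount $O(N^2/T_{j-1})$. This is negligible compared with every error retained below, as is the effect of any single step.

*Slow segments.* In a slow segment, $\tau_k=Tv_k/N$, where $v=v(z)$ or $v=\mathbf 1$. A step within it moves $\sigma^t$ by $b_tv$, where
$$b_t=\Big(t\sum_k\gamma_kv_k/\sigma_k^t\Big)^{-1}.$$
By (S14), the conditional probability of a jump is
$$\frac NT\,\frac{\sum_k\gamma_k/\sigma_k^t}{\sum_k\gamma_kv_k/\sigma_k^t}=N\kappa(\sigma^t)\,b_t\big(1+O(1/T_{j-1})\big).$$
The number of jumps minus the sum of these probabilities is a martingale. At the $N$th jump, its variance is at most $N$. By Chebyshev's inequality, with probability at least $1-j^{-2}$, the segment therefore carries its entrance value $\sigma_{\rm in}$ to $\sigma_{\rm in}+\xi v$, where
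$$\int_0^\xi\kappa(\sigma_{\rm in}+sv)\,ds=1+O(jN^{-1/2}). \tag{S15}$$
We have replaced a Riemann sum by its integral, which is justified because each step changes every coordinate by a relative amount $O(1/T_{j-1})$. Note that $N^{-1/2}\le4^{-j/q}\le4^{-j}$.

Let $z$ be the register drawn at the hub. In the first slow segment, $|\sigma_{\rm in}|\asymp4^{-j/q}$. Homogeneity and smoothness of $\kappa$ give
$$|\kappa(\sigma_{\rm in}+sv)-\kappa(sv)|\le Cs^{q-1}\min(1,|\sigma_{\rm in}|/s).$$
For $s\ge1$, the integrand in (S15) is at least a constant times $s^{q-1}$, so $\xi$ is bounded. Integrating the preceding bound yields
$$\kappa(v)\xi^q/q=1+O(j4^{-j}).$$
By the definition of $v(z)$, the left side equals $(\xi\kappa(\sigma(z))/q)^q$. Thus $\xi v$ is a scalar multiple $1+O(j4^{-j})$ of $\sigma(z)$. The exit value $\sigma'$ consequently satisfies
$$\sigma'=\sigma(z)+O(j4^{-j}),\qquad p_k(\sigma')=z_k+O(4^{-j/q})\quad(k<n). \tag{S16}$$

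In the second slow segment $v=\mathbf 1$, and the integral in (S15) is the increment of $G$. Its exit value $\sigma''$ therefore satisfies
$$\sigma''=\sigma(z)^++O(j4^{-j}),\qquad p_1(\sigma'')=z_n+O(j4^{-j}). \tag{S17}$$

*Reading segments.* Here all rungs in $A$ have the same Hamiltonian and the same jump probability. A jump at time $t$ thus uses rung $k$ with conditional probability $p_k(\sigma^t)$. By the same martingale bound, with probability $1-O(j^{-2})$ the fraction of jumps using each rung $k$ is $p_k(\sigma')+O(jN^{-1/2})$ in the first reading segment. In the second, it is $p_k(\sigma'')+O(jN^{-1/2})$.

By (S16) and (S17), the final register is, modulo $d\mathbb Z$, of size $O(j4^{-j/q})$ in its first $n-1$ coordinates and $O(j4^{-j})$ in its last. It passes the test for large $j$. By (S14) and (S17), the process then reaches $x_{j+1}$ at time $T(G(\sigma(z))+1+o(1))$ and is on schedule. Finally,
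$$p_1(\sigma')-p_1(\sigma'')=z_1-z_n+o(1)\ge\zeta/2.\qquad∎$$

### S4.3 Failure of convergence

Fix any initial condition and take $j$ large. With positive probability, the process reaches $x_j$ within $T_j^{o(1)}$ steps and then holds there until time $T_{j-1}$.

While it holds, the coordinates $tZ_k^t$, $k\in A$, receive equal increments. Their differences remain at most $T_j^{o(1)}$, by (S1), whereas $G(tZ^t)$ grows to $T_j^{1-o(1)}$. Their ratios at time $T_{j-1}$ are therefore close to one, and the process is on schedule.

By Lemma 4, with conditional probability at least $\prod_{i\ge j}(1-Ci^{-2})>0$, the process crosses every later stage on schedule, and $p_1(Z^t)$ oscillates by at least $\zeta/2$ in each of them. On this event the differences $F_k^t-F_\ell^t$, $k,\ell\in A$, are bounded, and $p_1(Z^t)$ is a continuous function of them. At least one of these differences therefore has no limit. ∎
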